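# Optimal sampling from score matching at log log *n* noise levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model estimates the score of the noised data at a continuum of noise levels. For $\alpha$-Hölder densities bounded below on a cube, Dou, Kotekal, Xu and Zhou found the minimax rate of score estimation at each level. They showed that attaining it at all levels yields a minimax optimal sampler. We ask at how many levels it has to be attained.

Suppose a sampler receives score estimators, trained on $n$ observations in dimension $d$, that are known only to be rate optimal at $K$ levels of its choice. We prove that the best total variation error it can guarantee is, up to constants uniform in $K$,
$$\big(n(1+\rho^K\log n)^{1+d/2}\big)^{-\frac{\alpha}{2\alpha+d_K}},\qquad d_K=\frac{d}{1-\rho^K},\qquad \rho=\frac{2}{d+2}.$$
Hence $\log\log n/\log(1+d/2)+O(1)$ levels are necessary and sufficient for optimal sampling. We also find the sharp $K$-level rates in the Wasserstein distances $\mathrm W_1$ and $\mathrm W_2$, for all $\alpha>0$. There the required number of levels has order $\log\log n$ in every dimension except $d=2$, where it has order $\log n$.

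The rates are attained by a convex least squares procedure. In total variation, an explicit Langevin sampler also attains the minimax rate with the least possible number of levels, up to an additive constant. The lower bound hides an oscillation between two consecutive levels and constructs optimal score estimators that erase it.

## 1 Introduction

Score-based generative modeling splits the problem of learning a distribution into denoising problems, one for each noise level. Song and Ermon [16] used a finite geometric sequence of levels. The statistical theory has mostly studied the continuous limit, in which the score error is controlled at every level and then integrated.

Dou et al. [5] determined the best possible score error at each individual level. This makes it possible to ask how much one optimally solved denoising problem reveals about the distribution, and how many must be solved. We answer this by computing the best sampling error that follows from optimal score matching at $K$ levels, for every $K$.

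### 1.1 Background on score estimation

Let $Q=[-1,1]^d$, let $u=2^{-d}\mathbf 1_Q$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. For a function $g$ write $g_t=\varphi_t*g$. The score of a density $f$ at level $t>0$ is $s_f(\cdot,t)=\nabla\log f_t$. We observe $\mu_1,\dots,\mu_n$ drawn independently from a density in
$$\mathcal F_\alpha=\Big\{f:\ \int f=1,\ \ f=0\text{ off }Q,\ \ c_0\le f\le C_0\text{ on }Q,\ \ \|f\|_{C^\alpha(Q)}\le L\Big\}.$$
Here $0<c_0<2^{-d}<C_0\wedge L$. The Hölder norm controls the derivatives up to order $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of the highest ones.

Put $k_*=n^{1/(2\alpha+d)}$ and $t_*=k_*^{-2}$. The minimax rate for the score matching loss $\int|\hat s-s_f|^2f_t$ found in [5] is the nonincreasing function
$$R_n(t)=\begin{cases}n^{-1}t^{-2},& t\ge1,\\ n^{-1}t^{-1-d/2},& t_*\le t\le 1,\\ t_*^{\alpha-1}\vee t^{\alpha-1},& t\le t_*.\end{cases}\tag{1}$$
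It is proved there for $d=1$ and sketched for $d\ge2$. Our proofs use (1) only as a definition. Since $\int_0^\infty R_n(t)\,dt\asymp n^{-2\alpha/(2\alpha+d)}$, Girsanov's theorem turns optimality at all levels into the minimax total variation rate $n^{-\alpha/(2\alpha+d)}$. The only quantitative input to this argument is the risk of the score estimator.

### 1.2 Related work

Statistical guarantees for diffusion models appear in [13, 20, 22, 5, 17, 11], among others. These samplers use accurate scores on a whole interval of levels. The minimax theory for Wasserstein loss is developed in [12, 4].

Finite sets of levels arise in the algorithmic literature. Lee, Lu and Tan [10] analyze annealed Langevin dynamics on a geometric sequence. Chen et al. [3] need a number of score evaluations polylogarithmic in the inverse accuracy, which is polylogarithmic in $n$ at statistical accuracy. Huang et al. [8] and Wainwright [18] sample the conditional law of each level given the preceding one. For a strongly log-concave target, [18] needs a number of levels logarithmic in the condition number. Our Algorithm 1 uses their decomposition with a much sparser schedule.

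Xun and Price [21] and Wang and Zhang [19] show that about $\sqrt d$ levels are needed as $d\to\infty$ when the number of queries is limited. Our obstruction is statistical: the dimension is fixed, and the sampler sees each estimated vector field in full.

The closest question we know of is that of Giapitzakis, Moitra, Risteski and Rohatgi [7]. They ask how well a distribution satisfying a Poincaré inequality is identified by scores with a common error bound at all levels. Like us, they use a projection estimator and a two-point lower bound. The link between Poincaré inequalities and the efficiency of score matching goes back to [9]. We are not aware of earlier results on the statistical rate as a function of the number of levels. The shape of the answer resembles that for batched bandits [14, 6], where an iterated logarithm of batches is necessary and sufficient.

### 1.3 Main contributions

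Let $\mathcal T\subset(0,\infty)$ be finite. Call an estimator $\hat s=(\hat s(\cdot,t))_{t\in\mathcal T}$ *$A$-optimal on $\mathcal T$* if
$$\sup_{f\in\mathcal F_\alpha}\mathbb E\int|\hat s(x,t)-s_f(x,t)|^2f_t(x)\,dx\le A\,R_n(t)\qquad\text{for all }t\in\mathcal T.$$
A *sampler* is any measurable map $\Phi$ from these vector fields to a distribution on $\mathbb R^d$. For a loss $\mathsf D\in\{\mathrm{TV},\mathrm W_1,\mathrm W_2\}$ and a sufficiently large constant $A$, define
$$\mathcal M_{n,K}=\inf_{|\mathcal T|\le K}\ \inf_\Phi\ \sup_{\hat s\ A\text{-optimal on }\mathcal T}\ \sup_{f\in\mathcal F_\alpha}\mathbb E\,\mathsf D(\Phi(\hat s),f).$$
Throughout, constants depend only on $\alpha,d,L,c_0,C_0,A$, and $n$ exceeds such a constant. In particular, **no constant depends on $K$**.

We determine $\mathcal M_{n,K}$ up to constants. In total variation,
$$\mathcal M_{n,K}\asymp\big(n(1+\rho^K\log n)^{1+d/2}\big)^{-\frac{\alpha}{2\alpha+d_K}},\qquad d_K=\frac d{1-\rho^K},\qquad\rho=\frac2{d+2}.\tag{2}$$
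The general formula is (3) below. It gives the following thresholds for every $\alpha>0$.

| Loss | Rate with unlimited levels | Levels necessary and sufficient |
|---|---|---|
| TV, $d\ge1$ | $n^{-\alpha/(2\alpha+d)}$ | $\log\log n/\log(1+d/2)+O(1)$ |
| $\mathrm W_1,\mathrm W_2$, $d=1$ | $n^{-1/2}$ | $\log\log n/\log(4/3)+O(1)$ |
| $\mathrm W_1,\mathrm W_2$, $d=2$ | $\sqrt{(\log n)/n}$ | $\Theta(\log n)$ |
| $\mathrm W_1,\mathrm W_2$, $d\ge3$ | $n^{-(\alpha+1)/(2\alpha+d)}$ | $\log\log n/\log((d+2)/4)+O(1)$ |

**Remark 1.** In (2), a shortage of levels acts as an increase in dimension. One level gives $d_1=d+2$, and two give $d_2=d+4/(d+4)$. No bounded number of levels gives the minimax rate. The best single level is $n^{-2/(2\alpha+d+2)}$ up to logarithms, which is much larger than $t_*$.

**Remark 2.** The Wasserstein result of [5] concerns $\mathrm W_1$. It is free of logarithms for $\alpha\ge1$ and $d\ne2$, and gives $(\log n)/\sqrt n$ for $d=2$. The table covers $\mathrm W_2$ and all $\alpha>0$. For $d=2$ it improves the bound to the one known for direct density estimators [4].

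**Remark 3.** The quantity $\mathcal M_{n,K}$ measures what optimality of the scores *implies*. A particular estimator can carry more information than its risk certifies. For example, the score of an optimal density estimator at one level determines that estimator. The lower bound shows that optimality alone cannot guarantee this, even when the estimated fields are the exact scores of a single density in $\mathcal F_\alpha$.

## 2 Methodology

Set $\beta=0$ for total variation and $\beta=1$ for the Wasserstein losses. Let
$$\rho=\frac{2+2\beta}{d+2},\qquad S_K=1+\rho+\dots+\rho^{K-1},\qquad d_K=\frac{d+2}{S_K}.$$
If $\rho\ne1$, let $q=\rho\wedge\rho^{-1}$, $\ell=1+q^K\log n$ and $\Lambda=\ell^{1+d/2}$. The case $\rho=1$ is Wasserstein loss with $d=2$. There we first replace $K$ by $K\wedge\lceil\log n\rceil$, and then let $\ell=1+(\log n)/K$ and $\Lambda=\ell^2/K$. The rate is
$$\varepsilon_{n,K}=(n\Lambda)^{-\frac{\alpha+\beta}{2\alpha+2\beta+d_K}}.\tag{3}$$
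The corresponding frequency $\bar k=(n\Lambda)^{1/(2\alpha+2\beta+d_K)}$ satisfies
$$\varepsilon_{n,K}^2=\bar k^{-2\alpha-2\beta}=\frac{\bar k^{d_K}}{n\Lambda},\qquad\log\bar k\asymp\log n.\tag{4}$$
For $\rho\ne1$ we have $d_K-(d-2\beta)_+\asymp q^K$. With $\varepsilon_{n,\infty}=k_*^{-\alpha-\beta}\vee n^{-1/2}$, it follows that
$$c\,q^K\log n-C\log\ell\ \le\ \log(\varepsilon_{n,K}/\varepsilon_{n,\infty})\ \le\ C\,q^K\log n.\tag{5}$$

### 2.1 Choice of noise levels

Informally, the loss at level $t$ weights frequency $\xi$ by $|\xi|^2e^{-t|\xi|^2}$. A level sees almost nothing far above frequency $t^{-1/2}$. At lower frequencies its accuracy degrades only polynomially, so it can serve a wide band.

A *ladder* is a sequence $1=k_0\le k_1\le\dots\le k_K$. With $\gamma=\alpha\wedge\frac14$, define
$$\ell_j=1+\log\frac{k_j}{k_{j-1}},\qquad t_j=\frac{\gamma\ell_j}{k_j^2},\qquad V_j=\frac{k_j^{d+2}}{n\,k_{j-1}^{2+2\beta}\,\ell_j^{1+d/2}}.\tag{6}$$
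Level $t_j$ serves the frequencies between $k_{j-1}$ and $k_j$, and $V_j$ is the squared error it incurs. We use ladders with $\log(k_j/k_{j-1})=\rho^{j-1}z+b$. For these,
$$\log k_K=zS_K+bK,\qquad \frac{\log(nV_j)}{d+2}=z+b+(j-1)(1-\rho)b-\tfrac12\log\ell_j.\tag{7}$$
Let $B\ge1$ be the constant of Lemma 2 below. The parameters are chosen as follows.

- If $\rho<1$, reduce $K$ to at most $\lceil\log\log n/\log(1/\rho)\rceil$. By (5), this changes the rate only by a constant factor. Define $b$ by $e^{(d+2)(1-\rho)b}=4B$, and let $z=(\log\bar k-bK)/S_K$.
- If $\rho\ge1$, let $b=0$ and $z=1+\log B+(\log\bar k)/S_K$.

### 2.2 Least squares reconstruction

Given estimates at the levels $t_1,\dots,t_K$, let $\hat f$ be a measurable minimizer over $g\in\mathcal F_\alpha$ of
$$\sum_{j=1}^Kw_j\int\frac{|\nabla g_{t_j}(x)-\hat s(x,t_j)\,g_{t_j}(x)|^2}{u_{t_j}(x)}\,dx,\qquad w_j=\frac1{k_{j-1}^2}\sum_{i=j}^K\frac{B^{i-j}}{k_{i-1}^{2\beta}}.\tag{8}$$
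The criterion is a convex quadratic function of $g$, and $\mathcal F_\alpha$ is convex and compact in the uniform norm. The sampler outputs $\hat f$. Equivalently, it fills in all missing levels with the scores of $\hat f$ and runs the exact reverse diffusion for $\hat f$.

### 2.3 Langevin sampling

The second procedure uses the estimated fields directly as drifts. Let
$$\sigma_{-1}=t_*^{\alpha\vee1},\qquad\sigma_i=1\wedge t_*\exp\big((1+d/2)^i+i\big)\quad(i\ge0),\tag{9}$$
and let $m$ be the first index with $\sigma_m=1$. There are $m+2\le\log\log n/\log(1+d/2)+O(1)$ levels. Put $\delta_i=\sigma_{i+1}-\sigma_i$ for $i<m$, and let $C$ be a large constant.

**Algorithm 1.**

1. At each level $t$, project $\hat s(x,t)$ onto the ball of radius $Ct^{-1/2}$ about $s_u(x,t)$.
2. Start $Z$ from $u_{\sigma_m}$ and run $dZ=\hat s(Z,\sigma_m)\,dr+\sqrt2\,dW$ for time $C\log n$. Call the endpoint $Y_m$.
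3. For $i=m-1,\dots,-1$, start $Z$ from the product density proportional to $u_{\sigma_i}(x)\varphi_{\delta_i}(Y_{i+1}-x)$. Run
$$dZ=\Big(\hat s(Z,\sigma_i)-\frac{Z-Y_{i+1}}{\delta_i}\Big)dr+\sqrt2\,dW$$
for time $C\delta_i\log n$. Call the endpoint $Y_i$.
4. Output $Y_{-1}$.

## 3 Main results

Sections 3.1 and 3.2 state matching bounds for $\mathcal M_{n,K}$. Section 3.3 gives the consequences for optimal sampling.

### 3.1 Upper bound

**Theorem 1.** *Let $\alpha>0$, $d\ge1$, $K\ge1$ and $\mathsf D\in\{\mathrm{TV},\mathrm W_1,\mathrm W_2\}$. If $\hat s$ is $A$-optimal on the levels of Section 2.1, then the minimizer of (8) satisfies*
$$\sup_{f\in\mathcal F_\alpha}\mathbb E\,\mathsf D(\hat f,f)^2\lesssim\varepsilon_{n,K}^2.$$

### 3.2 Lower bound

**Theorem 2.** *In the same setting, there is a constant $A_0$ with the following property. For every set $\mathcal T$ of at most $K$ levels, there is an estimator $\tilde f$ with values in $\mathcal F_\alpha$ whose scores $\tilde s=(s_{\tilde f}(\cdot,t))_{t\in\mathcal T}$ are $A_0$-optimal on $\mathcal T$ and satisfy*
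$$\inf_\Phi\sup_{f\in\mathcal F_\alpha}\mathbb E\,\mathsf D(\Phi(\tilde s),f)\gtrsim\varepsilon_{n,K}.$$

The sampler in Theorem 2 may know which estimator was used. Together the theorems give $\mathcal M_{n,K}\asymp\varepsilon_{n,K}$ for every fixed $A\ge A_0$.

### 3.3 Optimal sampling

**Corollary 1.** *If $\rho\neq1$, then $\mathcal M_{n,K_n}=O(\varepsilon_{n,\infty})$ if and only if $K_n\ge\log\log n/\log(1/q)-O(1)$. If $\rho=1$, then $\mathcal M_{n,K}\gtrsim\sqrt{(\log n)/n}$ for all $K$, and this order is attained if and only if $K_n\gtrsim\log n$.*

*Proof.* For $\rho\ne1$, (5) shows that $\varepsilon_{n,K}/\varepsilon_{n,\infty}$ is bounded exactly when $q^K\log n$ is. For $\rho=1$ and $K\le\lceil\log n\rceil$, put $z=(\log\bar k)/K\gtrsim1$. Then (4) gives $n\varepsilon_{n,K}^2/\log n\asymp e^{4z}/z^3$. This is bounded below, and it is bounded above exactly when $z$ is. ∎

**Theorem 3.** *Let $\hat s$ be $A$-optimal on the levels (9), and let $\hat\nu$ be the law of the output of Algorithm 1 given the data. Then*
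$$\sup_{f\in\mathcal F_\alpha}\mathbb E\,\mathrm{TV}(\hat\nu,f)\lesssim n^{-\frac{\alpha}{2\alpha+d}}.$$

The estimated fields need only be measurable. By Corollary 1, the number of levels in Theorem 3 is optimal up to an additive constant.

## 4 Proof sketch

This section deduces the theorems from six lemmas. The appendices prove the lemmas and treat the case $\rho=1$ of Theorem 2.

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. Let $\Pi_{\le k}$ and $\Pi_{>k}$ be the Fourier projections onto $\{|\xi|\le k\}$ and its complement. For $f,g\in\mathcal F_\alpha$ put
$$I_t(f,g)=\int|s_f(x,t)-s_g(x,t)|^2\,u_t(x)\,dx.$$
Then $\sqrt{I_t}$ satisfies the triangle inequality. Since $f_t\asymp u_t$ pointwise, $I_t$ is comparable to the score matching loss.

### 4.1 Upper bound

In Lemmas 1–3, $f,g\in\mathcal F_\alpha$, $h=f-g$ and $I_t=I_t(f,g)$. The informal picture of Section 2.1 needs justification, because the score is nonlinear in the density and the densities jump at the boundary. Both effects mix frequencies. The first lemma limits the mixing.

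**Lemma 1.** *If $t\le1$, then $\|h_t\|\lesssim\sqrt{I_t}$. If moreover $1\le k\le\lambda\le t^{-1/2}$, then*
$$\|\Pi_{>\lambda}h_t\|\lesssim(k/\lambda)^\gamma\big(\|h_t\|+\sqrt{I_t}/k\big).$$

The second says that one level extends control of $h$ across a band of any width.

**Lemma 2.** *There is a constant $B\ge1$ such that, for $1\le k\le k'$ and $t=\gamma(1+\log(k'/k))/k'^2$,*
$$\|\Pi_{\le k'}h\|^2\le B\big(\|\Pi_{\le k}h\|^2+I_t/k^2\big).$$
*If $k=1$, the first term on the right can be omitted.*

The third handles the frequencies above the ladder.

**Lemma 3.** *For $k\ge1$, $\|h\|\lesssim\|\Pi_{\le k}h\|+k^{-\alpha}$. If $\alpha>1$, then also $\|\nabla h\|_{L^2(Q)}\lesssim k\|h\|+k^{1-\alpha}$.*

**Proposition 1.** *For every ladder and all $f,g\in\mathcal F_\alpha$,*
$$\mathsf D(f,g)^2\lesssim\sum_{j=1}^Kw_jI_{t_j}(f,g)+k_K^{-2\alpha-2\beta}.$$

*Proof.* We first note that $\mathsf D(f,g)\lesssim\|h\|_{H^{-\beta}(\mathbb R^d)}$. For $\beta=0$ this is Cauchy–Schwarz. For $\beta=1$, Peyre's inequality [15] gives
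$$\mathrm W_1(f,g)\le\mathrm W_2(f,g)\le2\sup\Big\{\int\phi h:\ \int|\nabla\phi|^2g\le1\Big\}.$$
After its mean on $Q$ is subtracted, such a $\phi$ extends from $Q$ to a function of bounded $H^1(\mathbb R^d)$ norm.

Let $a_i=\|\Pi_{\le k_i}h\|$. Iterating Lemma 2 gives $a_i^2\le B\sum_{j\le i}B^{i-j}I_{t_j}/k_{j-1}^2$. Splitting into bands and applying Lemma 3 at $k_K$ gives
$$\|h\|_{H^{-\beta}}^2\le\sum_{i=1}^K\frac{a_i^2}{k_{i-1}^{2\beta}}+\frac{\|h\|^2}{k_K^{2\beta}}\lesssim\sum_{i=1}^K\frac{a_i^2}{k_{i-1}^{2\beta}}+k_K^{-2\alpha-2\beta}.$$
Substitute the bound on $a_i^2$ and exchange the sums. ∎

*Proof of Theorem 1.* The $j$th integral in (8) is comparable to $\int|s_g-\hat s|^2u_{t_j}$. Comparing the criterion at $\hat f$ and at $f$ therefore gives
$$\mathbb E\sum_jw_jI_{t_j}(\hat f,f)\lesssim\sum_jw_jR_n(t_j).$$
We have $t_j\le1$, and $R_n(t)\le n^{-1}t^{-1-d/2}$ for all $t\le1$. Also $k_K\ge\bar k$. Proposition 1 yields
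$$\mathbb E\,\mathsf D(\hat f,f)^2\lesssim\sum_jw_jk_{j-1}^{2+2\beta}V_j+\varepsilon_{n,K}^2.$$

Suppose $\rho<1$. Then $w_jk_{j-1}^{2+2\beta}\le(2B)^{K-j}$. Since $z\asymp\log n$, we have $\ell_j\ge\ell_K\gtrsim\ell$. Since $1/S_K\ge1-\rho$, we have $z+K(1-\rho)b\le(\log\bar k)/S_K$. By (7) and (4), $V_j\lesssim(4B)^{-(K-j)}\varepsilon_{n,K}^2$. The sum is thus $O(\varepsilon_{n,K}^2)$.

Suppose $\rho\ge1$, so that $\beta=1$. Then $k_j^2\ge2Bk_{j-1}^2$ for all $j$, and hence $w_jk_{j-1}^4\le2$. Since $z\asymp\ell$, (7) gives $nV_j\lesssim\bar k^{d_K}(\rho^{j-1}\ell)^{-1-d/2}$. These terms sum to $O(\bar k^{d_K}/\Lambda)$, both for $\rho>1$ and for $\rho=1$. ∎

### 4.2 Lower bound

Call $g\in\mathcal F_\alpha$ *hidden from $\mathcal T$* if $I_t(g,u)\le R_n(t)$ for all $t\in\mathcal T$. The data may easily distinguish a hidden density from $u$. An optimal score estimator can nevertheless discard the distinction, much as Hodges' estimator does.

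**Lemma 4.** *There is a constant $A_0$ such that, whenever $g$ is hidden from $\mathcal T$, some estimator $\tilde f\in\mathcal F_\alpha$ has scores that are $A_0$-optimal on $\mathcal T$ and satisfies $\mathbb P_u(\tilde f=u)\ge\frac12$ and $\mathbb P_g(\tilde f=u)\ge\frac12$.*

On the event $\{\tilde f=u\}$ a sampler returns one fixed law. Its risk under $u$ or under $g$ is therefore at least $\mathsf D(g,u)/4$. It remains to find a hidden density far from $u$.

Fix a smooth $\zeta\ge0$ that equals one on $[-\frac14,\frac14]^d$ and is supported in $[-\frac12,\frac12]^d$. For $\kappa\in4\pi\mathbb N=\{4\pi,8\pi,\dots\}$ let
$$h^\kappa(x)=\kappa^{-1}\partial_1\big(\zeta(x)\cos\kappa x_1\big).$$

**Lemma 5.** *If $a>0$ and $a\kappa^\alpha$ is below a small constant, then $g=u+ah^\kappa$ lies in $\mathcal F_\alpha$ and $\mathsf D(g,u)\gtrsim a\kappa^{-\beta}$. Moreover,*
$$I_t(g,u)\lesssim a^2\kappa^2\qquad\text{for all }t>0,\tag{10}$$
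$$\frac{I_t(g,u)}{R_n(t)}\lesssim na^2\big(\kappa^{-d}e^{-\kappa^2(t\wedge1)/16}+\kappa^{-d-6}\big)\qquad\text{for }t\ge t_*.\tag{11}$$

At low levels, (10) hides the oscillation in the statistical error. At high levels, (11) shows that the noise has smoothed it away.

**Proposition 2.** *Consider a ladder with $k_K\le k_*$, and let $\varepsilon^2=V_1\wedge\dots\wedge V_K\wedge k_K^{-2\alpha-2\beta}$. Every set $\mathcal T$ of at most $K$ levels hides some $g$ with $\mathsf D(g,u)\gtrsim\varepsilon$.*

*Proof.* For $1\le j\le K$ let $\tau_j=\ell_j/k_j^2$. Then $\tau_j\in[k_j^{-2},k_{j-1}^{-2}]\subset[t_*,1]$ and $R_n(\tau_j)=k_{j-1}^{2+2\beta}V_j$. Put $\tau_0=\infty$ and $\tau_{K+1}=0$. The $K+1$ intervals $(\tau_{j+1},\tau_j)$ are disjoint, so one of them contains no level. Fix its index $j$.

Take $\kappa\in4\pi\mathbb N$ with $8k_j\le\kappa\lesssim k_j$, and let $a=c\,\varepsilon k_j^\beta$ for a small constant $c$. Then $a\kappa^\alpha\lesssim c$. By Lemma 5, $g=u+ah^\kappa\in\mathcal F_\alpha$ and $\mathsf D(g,u)\gtrsim c\varepsilon$.

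If $t\le\tau_{j+1}$, then (10) gives
$$I_t(g,u)\lesssim c^2V_{j+1}k_j^{2+2\beta}=c^2R_n(\tau_{j+1})\le c^2R_n(t).$$
If $t\ge\tau_j$, then $\kappa^2(t\wedge1)/16\ge4\ell_j$. Using $\varepsilon^2\le V_j$ in (11) gives
$$\frac{I_t(g,u)}{R_n(t)}\lesssim c^2\Big(\frac{k_j}{k_{j-1}}\Big)^{2+2\beta}\big(e^{-4\ell_j}+k_j^{-6}\big)\lesssim c^2.$$
Hence $g$ is hidden when $c$ is small. ∎

*Proof of Theorem 2 for $\rho\ne1$.* By (10) for $t\le t_*$ and (11) for $t\ge t_*$, two perturbations are hidden from every set of levels. One has $\kappa\asymp k_*$ and $a=ck_*^{-\alpha}$. The other has $\kappa=4\pi$ and $a=cn^{-1/2}$. They give the lower bound $k_*^{-\alpha-\beta}\vee n^{-1/2}$, whatever the value of $\rho$. By (4) and (5), we may therefore assume that $\bar k\le k_*$ and that $q^K\log n$ exceeds a large constant.

Use the ladder (7) with
$$b=\frac{\log\rho}{2(1-\rho)}<0,\qquad z=\frac{\log\bar k-bK}{S_K}.$$
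Since $K\lesssim\log\log n$, we have $\min_j\rho^{j-1}z\asymp q^K\log n\asymp\ell$, which is large. The sequence $k_j$ is thus increasing, with $k_K=\bar k$ and $\ell_j\le2\rho^{j-1}z$. By (7),
$$\frac{\log(nV_j)}{d+2}\ge z-\tfrac12\log z-O(1).$$
If $\rho>1$, then $z\ge(\log\bar k)/S_K$ and $z\lesssim\ell$. If $\rho<1$, then $z\ge(\log\bar k)/S_K-\frac K2\log\rho$ and $\rho^Kz\lesssim\ell$. In both cases the right side is at least $(\log\bar k)/S_K-\frac12\log\ell-O(1)$. By (4), $V_j\gtrsim\varepsilon_{n,K}^2$ for all $j$. Proposition 2 and Lemma 4 finish the proof. ∎

### 4.3 Langevin sampling

A direct use of Girsanov's theorem would lose a factor $\sqrt{\log n}$ from the running time. The next lemma confines the running time to a term quadratic in the score error. A bound of this form for the reverse diffusion appears in [7].

**Lemma 6.** *Let $\pi$ be a smooth positive density with Lipschitz score and Poincaré constant at most $C_\pi$. Let $e$ be a bounded measurable vector field, and put $\eta^2=\int|e|^2\pi$. If $dZ=(\nabla\log\pi+e)(Z)\,dr+\sqrt2\,dW$ starts from a density $\nu\lesssim\pi$, then*
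$$\mathrm{TV}(\mathrm{Law}(Z_T),\pi)\lesssim\exp(-T/C_\pi)+\eta\sqrt{C_\pi}+\eta^2T.$$

*Proof of Theorem 3.* Condition on the data. By Lemma 8(iv) in Appendix B, Step 1 does not increase the loss, and it makes $\hat s-s_f$ bounded. The true score is Lipschitz at each positive level because $f$ has compact support. Each equation in the algorithm thus has a unique weak solution. Let $\mathcal L_i$ be the score matching loss at $\sigma_i$.

For $i<m$, let $\pi_y(x)\propto f_{\sigma_i}(x)\varphi_{\delta_i}(y-x)$ be the true conditional density of level $\sigma_i$ given the value $y$ at level $\sigma_{i+1}$. It is comparable to the starting density in Step 3, uniformly in $y$. By (12) in Appendix A, its Poincaré constant is $O(\delta_i)$.

Apply Lemma 6 to $\pi_y$ and average over $y\sim f_{\sigma_{i+1}}$. The average of $\pi_y$ is $f_{\sigma_i}$, so the average of $\eta^2$ is $\mathcal L_i$. Markov kernels contract total variation, and hence
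$$\mathrm{TV}(Y_i,f_{\sigma_i})\le\mathrm{TV}(Y_{i+1},f_{\sigma_{i+1}})+O\big(n^{-1}+\sqrt{\delta_i\mathcal L_i}+\delta_i\mathcal L_i\log n\big).$$
Step 2 has an error of the same form with $\delta_m=1$, and $\mathbb E\mathcal L_m\lesssim1/n$.

For $0\le i<m$, the schedule gives $\delta_iR_n(\sigma_i)\le\sigma_{i+1}R_n(\sigma_i)\le t_*^\alpha\exp(1-di/2)$. Also $\delta_{-1}R_n(\sigma_{-1})\lesssim t_*^\alpha$. Summing and taking expectations,
$$\mathbb E\,\mathrm{TV}(\hat\nu,f_{\sigma_{-1}})\lesssim t_*^{\alpha/2}+t_*^\alpha\log n+(m+2)/n\lesssim t_*^{\alpha/2}.$$
Finally, $\|f(\cdot+v)-f\|_1\lesssim|v|^{\alpha\wedge1}$. Therefore $\mathrm{TV}(f_{\sigma_{-1}},f)\lesssim\sigma_{-1}^{(\alpha\wedge1)/2}=t_*^{\alpha/2}$. ∎

## 5 Discussion

With unlimited levels, an octave of frequencies near $k$ contributes about $k^{d-2\beta}/n$ to the squared error. When $d\ne2\beta$, one end of the spectrum dominates. The other octaves have accuracy to spare, so the logarithmic widths of the bands can grow geometrically away from that end. This produces the iterated logarithm. When $d=2\beta$, all octaves contribute equally. That is the one case in which our optimal schedule is geometric.

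The results have three limits of scope. The dimension is fixed, and we have not tracked how constants depend on it. The levels are chosen in advance and without randomization. Finally, we count levels rather than operations: (8) is an infinite-dimensional convex program, and Algorithm 1 runs in continuous time. We do not know whether a sampler as simple as Algorithm 1 attains (2) for each fixed $K$.

## A Proof details for the upper bound

### A.1 Some useful facts

A $\delta^{-1}$-strongly log-concave density has Poincaré constant at most $\delta$ [2]. Multiplying a density by a function bounded above and below changes its Poincaré constant by a bounded factor [1]. Since $u_s$ is log-concave, for $g\in\mathcal F_\alpha$, $s\ge0$ and $y\in\mathbb R^d$,
$$\text{the density proportional to }g_s(\cdot)\,\varphi_\delta(y-\cdot)\text{ has Poincaré constant }O(\delta).\tag{12}$$
For $t\le1$, $u_t$ is a Lipschitz image of the product of $u$ and a standard Gaussian. Hence $g_t$ has Poincaré constant $O(1)$.

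For $w\in L^2$ we will use
$$\|\Pi_{>\lambda}w\|\lesssim\sup_{|v|\le1/\lambda}\|w(\cdot+v)-w\|.\tag{13}$$
This follows from Plancherel's identity, since the average of $|e^{i\xi\cdot v}-1|^2$ over $|v|\le1/\lambda$ is bounded below when $|\xi|>\lambda$.

### A.2 Proof of Lemma 1

Let $\psi=h_t/g_t$. Then $|h_t|\asymp u_t|\psi|$. Also $\nabla\psi=(f_t/g_t)(s_f-s_g)$, so $\int|\nabla\psi|^2u_t\asymp I_t$. Since $\int\psi g_t=0$, the Poincaré inequality for $g_t$ gives the first claim.

For the second, put $H=\|h_t\|+\sqrt{I_t}/k$ and $\Omega_r=\{x:|x|_\infty>1-r\}$.

*Boundary and external part.* We claim that
$$\|h_t\mathbf 1_{\Omega_r}\|^2\lesssim krH^2\qquad\text{for }\sqrt t\le r\le1/k.\tag{14}$$
Write $u_t(x)=\prod_i\omega(x_i)$. The function $\omega$ is even, at most one, bounded below on $[-1,1]$ and decreasing on $[0,\infty)$. For $x\ge1$ it is at most $e^{-(x-1)^2/(2t)}$.

Fix all coordinates but one, and let $x>1-r$ and $y\in[1-1/k,1]$. For every $z$ between $x$ and $y$ we have $\omega(x)\lesssim\omega(z)$. By Cauchy–Schwarz,
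$$\omega(x)\psi(x)^2\lesssim\omega(y)^2\psi(y)^2+|x-y|\int\omega\,\psi'^2.$$
Multiply by $\omega(x)$, average over $y$ and integrate over $x$. Since $\int_{1-r}^\infty\omega\lesssim r$ and $\int_{1-r}^\infty|x-y|\,\omega(x)\,dx\lesssim r/k$, we get
$$\int_{1-r}^\infty\omega^2\psi^2\lesssim kr\int\omega^2\psi^2+\frac rk\int\omega\,\psi'^2.$$
Now multiply by the factors $\omega^2\le\omega$ of the other coordinates, integrate, and sum over the $2d$ faces. This proves (14).

*Internal part.* Let $\theta=k/\lambda$. We may assume $\theta\le1/4$, since otherwise the lemma is trivial. Put $r=\sqrt\theta/k$, so that $\sqrt t\le1/\lambda\le r/2$ and $2r\le1/k$. Let $|v|\le1/\lambda$.

If $x\notin\Omega_r$, then the segment from $x$ to $x+v$ lies in $Q$, at distance at least $r/2$ from $Q^c$. With $Z$ standard Gaussian,
$$|g_t(x+v)-g_t(x)|\lesssim|v|^{\alpha\wedge1}+\mathbb P(\sqrt t\,|Z|>r/2)\lesssim\theta^{\alpha\wedge1}+\sqrt\theta\lesssim\theta^\gamma.$$
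Since $h_t=g_t\psi$ and $g_t\asymp1$ on $Q$,
$$\|h_t(\cdot+v)-h_t\|_{L^2(\Omega_r^c)}\lesssim|v|\sqrt{I_t}+\theta^\gamma\|h_t\|\lesssim\theta^\gamma H.$$
If $x\in\Omega_r$, then $x$ and $x+v$ both lie in $\Omega_{2r}$. By (14), this region contributes $O(\theta^{1/4}H)$. Now apply (13). ∎

### A.3 Proof of Lemma 2

Let $l=1+\log(k'/k)$. Then $k\sqrt t=\sqrt{\gamma l}\,e^{1-l}\le1$. We first show that
$$\|h_t\|\lesssim\|\Pi_{\le k}h\|+\sqrt{I_t}/k.\tag{15}$$
Let $M$ be a large constant. If $k\le M$, the first claim of Lemma 1 gives (15) without its first term. If $k>M$, apply the second claim with $(k/M,k)$ in place of $(k,\lambda)$:
$$\|h_t\|\le\|\Pi_{\le k}h\|+CM^{-\gamma}\big(\|h_t\|+M\sqrt{I_t}/k\big).$$
Choosing $M$ with $CM^{-\gamma}\le1/2$ proves (15).

Next, invert the heat flow separately below and above frequency $t^{-1/2}$. By Lemma 1,
$$\|\Pi_{\le k'}h\|\le e^{1/2}\|h_t\|+e^{\gamma l/2}\|\Pi_{>t^{-1/2}}h_t\|\lesssim\big(1+e^{\gamma l/2}(k\sqrt t)^\gamma\big)\big(\|h_t\|+\sqrt{I_t}/k\big).$$
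The factor $e^{\gamma l/2}(k\sqrt t)^\gamma=e^\gamma(\gamma le^{-l})^{\gamma/2}$ is bounded. Combine this with (15). ∎

### A.4 Proof of Lemma 3

Partition $Q$ into congruent cubes of side $\delta$. On each cube let $p$ be the Taylor polynomial of $h$ of degree $\lceil\alpha\rceil-1$ at the center, and let $p=0$ off $Q$. Then $\|h-p\|\lesssim\delta^\alpha$.

By equivalence of norms on polynomials, the cubewise gradient satisfies $\|\nabla p\|\lesssim\delta^{-1}\|p\|$. For the same reason, when $|v|\le\delta$, the points within $|v|$ of a face of the partition carry a fraction $O(|v|/\delta)$ of $\|p\|^2$. Hence
$$\|p(\cdot+v)-p\|^2\lesssim(|v|/\delta)\,\|p\|^2.$$
Let $M$ be a large constant. The first claim is trivial for $k\le M$. Otherwise choose $\delta\in[M/k,2M/k]$. By (13), $\|\Pi_{>k}p\|\le\frac12\|p\|$. Therefore
$$\|p\|\le2\|\Pi_{\le k}p\|\le2\|\Pi_{\le k}h\|+2\|h-p\|,$$
which proves the first claim. For the second, take $\delta\asymp1/k$. Use $|\nabla(h-p)|\lesssim\delta^{\alpha-1}$ on each cube, together with the bound on $\|\nabla p\|$. ∎

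## B Proof details for the lower bound

### B.1 Some useful lemmas

For $h\in L^2$ supported in $Q$, let $\chi_t(h)=\int h_t^2/u_t$. Let $\mathscr Fh$ denote the Fourier transform.

**Lemma 7.** *Let $t\le1$. For every fixed multi-index $\nu$, all $x\in\mathbb R^d$ and all $y$ within distance $\sqrt t$ of $Q$,*
$$\frac{t^{|\nu|/2}\,|\partial^\nu\varphi_t(x-y)|}{\sqrt{u_t(x)}}\lesssim t^{-d/2}e^{-|x-y|^2/(12t)}.\tag{16}$$
*Consequently,*
$$\chi_t(h)\lesssim\int|\mathscr Fh(\xi)|^2(1+t|\xi|^2)^{-2d}\,d\xi.\tag{17}$$

*Proof.* The points $z\in Q$ with $|z-y|\le2\sqrt t$ have volume $\gtrsim t^{d/2}$, and they satisfy $|x-z|^2\le\frac43|x-y|^2+16t$. Hence $u_t(x)\gtrsim e^{-2|x-y|^2/(3t)}$. The numerator in (16) is $O(t^{-d/2}e^{-5|x-y|^2/(12t)})$, which proves (16).

Let $\phi$ be a smooth cutoff that equals one on $Q$, is supported within $\sqrt t$ of $Q$, and satisfies $|\partial^\nu\phi|\lesssim t^{-|\nu|/2}$. With $w=(1-t\Delta)^{-d}h$,
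$$h_t(x)=\int(1-t\Delta_y)^d\big[\varphi_t(x-y)\phi(y)\big]\,w(y)\,dy.$$
By (16), $|h_t|/\sqrt{u_t}\lesssim\varphi_{6t}*|w|$. Young's inequality gives $\chi_t(h)\lesssim\|w\|^2$, which is (17). ∎

**Lemma 8.** *Let $f,g\in\mathcal F_\alpha$ and $t>0$.*

*(i) $I_t(f,g)\lesssim\chi_{(t\wedge1)/2}(f-g)/(t\vee t^2)$.*

*(ii) If $f/g$ is Lipschitz on $Q$, then $I_t(f,g)\lesssim\int_Q|\nabla(f/g)|^2$.*

*(iii) If $\alpha\le1$, then $I_t(f,g)\lesssim t^{\alpha-1}$.*

*(iv) $|s_f(x,t)-s_g(x,t)|\lesssim t^{-1/2}$ for all $x$.*

*Proof.* Let $(X_t)$ be Brownian motion started from $g$, and let $r_t=f_t/g_t\asymp1$. Then $|s_f-s_g|\asymp|\nabla r_t|$. For $0\le s<t$ we have $r_t(x)=\mathbb E[r_s(X_s)\mid X_t=x]$. Differentiating gives
$$\nabla r_t(x)=\frac{\mathrm{Cov}(r_s(X_s),X_s\mid X_t=x)}{t-s}.$$
By (12), the conditional covariance matrix of $X_s$ has norm $O(t)$. For $s\le1$ it also has norm $O(1)$. Indeed, $X_s$ equals $(1-s/t)X_0+(s/t)X_t$ plus an independent Gaussian of variance at most $s$, and $X_0$ is bounded. For $s\le(t\wedge1)/2$, Cauchy–Schwarz now gives
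$$|\nabla r_t(x)|^2\lesssim\frac{\mathrm{Var}(r_s(X_s)\mid X_t=x)}{t\vee t^2}.$$
For (i), take $s=(t\wedge1)/2$. The expected conditional variance is at most $\mathbb E(r_s(X_s)-1)^2\asymp\chi_s(f-g)$.

For the other parts take $s=0$. In (ii), (12) bounds the conditional variance by a multiple of $t\,\mathbb E[|\nabla r_0(X_0)|^2\mid X_t=x]$. In (iii), $r_0$ is $\alpha$-Hölder on $Q$, so the covariance bound and Jensen's inequality make the variance $O(t^\alpha)$. In (iv) it is $O(1)$. ∎

### B.2 Proof of Lemma 4

Let $P_n$ be the empirical measure. For a finite signed measure $h$ define the seminorm
$$\|h\|_*=\max_{k\in\{1,2,4,\dots\},\ k\le2k_*}(n/k^d)^{1/2}\,\|\Pi_{\le k}h\|.$$

*Step 1: $\mathbb E_f\|P_n-f\|_*^2\lesssim1$ for $f\in\mathcal F_\alpha$.* Fix $k$ and work in $L^2$ of the uniform probability measure on $\{|\xi|\le k\}$. Let $\Xi_j(\xi)=e^{i\xi\cdot\mu_j}-\mathbb Ee^{i\xi\cdot\mu_j}$, which has norm at most 2. Up to a constant factor, $(n/k^d)\|\Pi_{\le k}(P_n-f)\|^2$ is at most
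$$4+U_k,\qquad U_k=\frac1n\sum_{j\ne j'}\mathrm{Re}\langle\Xi_j,\Xi_{j'}\rangle.$$
This is a degenerate $U$-statistic. Its kernel is the doubly centered version of $\Gamma_k(\mu_j-\mu_{j'})$, where $\Gamma_k(z)$ is the average of $e^{i\xi\cdot z}$ over the ball. Hence
$$\mathbb EU_k^2\le2\,\mathbb E\,\Gamma_k(\mu_1-\mu_2)^2\le2C_0\|\Gamma_k\|^2\lesssim k^{-d}.$$
Summing $\mathbb E|U_k|$ over dyadic $k$ proves the claim.

*Step 2: $I_t(f,f')\lesssim R_n(t)(1+\|f-f'\|_*)^2$ for all $f,f'\in\mathcal F_\alpha$ and $t>0$.* Put $h=f-f'$ and $H=1+\|h\|_*$. Lemma 3 gives $\|h\|^2\lesssim H^2k_*^d/n=H^2k_*^{-2\alpha}$. Hence $\|\Pi_{\le k}h\|^2\lesssim H^2k^d/n$ for all $k\ge1$.

Summing (17) over dyadic shells gives $\chi_s(h)\lesssim H^2/(ns^{d/2})$ for $s\le1$. Lemma 8(i) then proves the claim for $t\ge t_*$. For $t\le t_*$ and $\alpha\le1$, use Lemma 8(iii). For $t\le t_*$ and $\alpha>1$, Lemmas 8(ii) and 3 give
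$$I_t(f,f')\lesssim\|h\|^2+\|\nabla h\|_{L^2(Q)}^2\lesssim H^2t_*^{\alpha-1}.$$

*Step 3: the estimator.* Let $\check f$ minimize $\|P_n-\cdot\|_*$ over $\mathcal F_\alpha$. By Step 1, there is a constant $C_1$ with $\mathbb P_f(\|P_n-f\|_*\le C_1)\ge1/2$ for all $f\in\mathcal F_\alpha$. Define
$$\tilde f=\begin{cases}u&\text{if }\|P_n-u\|_*\wedge\|P_n-g\|_*\le C_1,\\ \check f&\text{otherwise.}\end{cases}$$
The two probability bounds are immediate.

Let $f$ be the true density and let $t\in\mathcal T$. In the second case, $\|\tilde f-f\|_*\le2\|P_n-f\|_*$. In the first, some $f'\in\{u,g\}$ satisfies $\|f'-f\|_*\le C_1+\|P_n-f\|_*$, and $I_t(f',u)\le R_n(t)$ because $g$ is hidden. In both cases Step 2 and the triangle inequality give
$$I_t(\tilde f,f)\lesssim R_n(t)\big(1+\|P_n-f\|_*\big)^2.$$
Take expectations and use Step 1. ∎

### B.3 Proof of Lemma 5

Membership in $\mathcal F_\alpha$ follows from $\int h^\kappa=0$, $\|h^\kappa\|_\infty\lesssim1$ and $\|h^\kappa\|_{C^\alpha}\lesssim\kappa^\alpha$. On $[-\frac14,\frac14]^d$ we have $h^\kappa=-\sin\kappa x_1$, which gives the total variation bound.

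For $|x_1|\le\frac14$, the distribution functions of the first marginals of $g$ and $u$ differ by at least $2^{1-d}(a/\kappa)|\cos\kappa x_1|$. The $L^1$ distance between these functions is a lower bound for $\mathrm W_1(g,u)$. This gives the Wasserstein bounds.

Inequality (10) is Lemma 8(ii). For (11), we show that
$$\chi_s(h^\kappa)\lesssim e^{-\kappa^2s/4}+\kappa^{-d-6}\qquad(s\le1).\tag{18}$$
On $Q$ we have $u_s\gtrsim1$, so this part of the integral is $O(\|h_s^\kappa\|^2)$. Frequencies above $\kappa/2$ contribute $O(e^{-\kappa^2s/4})$. Frequencies below $\kappa/2$ contribute $O(\kappa^{-d-6})$, because $\mathscr F\zeta$ decays rapidly.

For $x\notin Q$, write
$$h_s^\kappa(x)=\kappa^{-1}\int\partial_1\varphi_s(x-y)\,\zeta(y)\cos(\kappa y_1)\,dy,$$
and integrate by parts $d+6$ times in $y_1$. On the support of $\zeta$ we have $|x-y|\ge|x|_\infty/2\ge1/2$, so the exponential in (16) absorbs every negative power of $s$. Thus $|h_s^\kappa(x)|/\sqrt{u_s(x)}\lesssim\kappa^{-d-6}e^{-c|x|^2}$, which proves (18).

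For $t\ge t_*$ we have $1/R_n(t)=n(t\wedge1)^{d/2}(t\vee t^2)$. Combine Lemma 8(i) and (18) with the inequality $s^{d/2}e^{-\kappa^2s/8}\lesssim\kappa^{-d}e^{-\kappa^2s/16}$ at $s=t\wedge1$. This gives (11). ∎

## C Proof of the Langevin lemma

*Proof of Lemma 6.* Work under the law of the unperturbed diffusion started from $\nu$. Its marginals are $\lesssim\pi$ at all times. Let $\mathcal P_r$ be its semigroup. By Girsanov's theorem, the perturbed law has density $\mathcal E_T$, where
$$d\mathcal E_r=2^{-1/2}\,\mathcal E_r\,e(Z_r)\cdot dW_r,\qquad\mathcal E_0=1.$$
Let $\tau$ be the minimum of $T$ and the first time at which $|\mathcal E_r-1|=1/2$. Itô's isometry gives $\mathbb E(\mathcal E_\tau-1)^2\lesssim\eta^2T$, and hence $\mathbb P(\tau<T)\lesssim\eta^2T$. By optional stopping,
$$\mathbb E|\mathcal E_T-\mathcal E_\tau|\le2\,\mathbb E[\mathcal E_\tau;\,\tau<T]\lesssim\eta^2T.\tag{19}$$

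Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. The spectral gap gives
$$\Big|\mathbb E\phi(Z_T)-\int\phi\,\pi\Big|\lesssim\exp(-T/C_\pi).\tag{20}$$
It also gives
$$\|\nabla\mathcal P_r\phi\|_{L^2(\pi)}^2\le\sup_{\lambda\ge1/C_\pi}\lambda\exp(-2\lambda r)\le r^{-1}\exp(-r/C_\pi).$$
The bounded martingale $\mathcal P_{T-r}\phi(Z_r)$ has differential $\sqrt2\,\nabla\mathcal P_{T-r}\phi(Z_r)\cdot dW_r$. Taking its covariation with $\mathcal E_{r\wedge\tau}$ gives
$$\big|\mathbb E[(\mathcal E_\tau-1)\phi(Z_T)]\big|=\Big|\mathbb E\int_0^\tau\mathcal E_r\,(e\cdot\nabla\mathcal P_{T-r}\phi)(Z_r)\,dr\Big|\lesssim\eta\int_0^\infty\|\nabla\mathcal P_r\phi\|_{L^2(\pi)}\,dr\lesssim\eta\sqrt{C_\pi}.$$
Add (19) and (20) to this bound, and take the supremum over $\phi$. ∎

## D Wasserstein loss in dimension two

We prove Theorem 2 for $d=2$ and $\beta=1$. Here many oscillations must be hidden at once.

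As in Section 4.2, we may assume $\bar k\le k_*$. The case $K=1$ follows from Proposition 2 with the ladder $(1,\bar k)$, so let $K\ge2$. Recall that $K$ is capped at $\lceil\log n\rceil$ in the definition of $\varepsilon=\varepsilon_{n,K}$. Put
$$F(x)=\frac{e^{4x}}{(1+x)^2},\qquad z=\frac{\log\bar k}K,\qquad N=KF(z)\asymp n\varepsilon^2.$$
On $[0,\infty)$ the function $F$ is convex and increasing, with $F(0)=1$ and $(\log F)'\le4$. Define
$$\tau^+=N^{-1/2},\qquad\tau^-=(1+\log N)/\bar k^2.$$
Since $1+\log N\le(4+\log K)(1+z)$,
$$G:=\tfrac12\log(\tau^+/\tau^-)\ge(K-1)z-C\log K.\tag{21}$$
In particular $G\gtrsim\log n$ and $t_*\le\tau^-<\tau^+\le1$.

**Lemma 9.** *Let $\tau^-\le t_i'\le t_i\le\tau^+$ for $i=1,\dots,p$, with $t_{i+1}\le t_i'/36$. Suppose that no interval $(t_i',t_i)$ meets $\mathcal T$; empty intervals are allowed. Put $l_i=\frac12\log(t_i/t_i')$. If $\sum_iF(l_i)\gtrsim N$, then $\mathcal T$ hides some $g$ with $\mathrm W_1(g,u)\gtrsim\varepsilon$.*

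*Proof.* Let $\kappa_i$ be the least element of $4\pi\mathbb N$ above $8\sqrt{(1+l_i)/t_i}$. Then
$$\kappa_i\le21\sqrt{(1+l_i)/t_i}\le21/\sqrt{t_i'},$$
so $\kappa_{i+1}\ge2\kappa_i$ and $\kappa_p\lesssim\bar k$. For a small constant $c$ set
$$g=u+\sum_ia_ih^{\kappa_i},\qquad a_i=c\,\kappa_i\Big(\frac Nn\cdot\frac{F(l_i)}{\sum_jF(l_j)}\Big)^{1/2}.$$
Then $na_i^2\lesssim c^2\kappa_i^2(F(l_i)\wedge N)$. Hence $\sum_ia_i\kappa_i^\alpha\lesssim c\,\varepsilon\bar k^{\alpha+1}=c$, and $g\in\mathcal F_\alpha$.

A trigonometric polynomial whose frequencies grow by a factor of at least two has comparable $L^1$ and $L^2$ norms over a period [23, Chapter V, §8]. Arguing with first marginals as in Lemma 5,
$$\mathrm W_1(g,u)\gtrsim\int_{-1/4}^{1/4}\Big|\sum_i\frac{a_i}{\kappa_i}\cos\kappa_ix\Big|\,dx\gtrsim\Big(\sum_i\frac{a_i^2}{\kappa_i^2}\Big)^{1/2}\asymp c\,\varepsilon.$$

It remains to show that $g$ is hidden. For $u+h\in\mathcal F_\alpha$, the quantity $I_t(u+h,u)^{1/2}$ is comparable to the seminorm $\|\nabla(h_t/u_t)\|_{L^2(u_t)}$. It therefore suffices to bound $\sum_iJ_i$ for each $t\in\mathcal T$, where
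$$J_i^2=I_t(u+a_ih^{\kappa_i},u)/R_n(t).$$
For indices with $t\le t_i'$, (10) gives $J_i^2\lesssim c^2R_n(t_i')/R_n(t)$. These ratios are at most one and grow geometrically with $i$.

For the other indices $t\ge t_i$. Since $N\le\kappa_i^4$, (11) gives
$$J_i^2\lesssim c^2\big(F(l_i)e^{-4(1+l_i)(t\wedge1)/t_i}+N\kappa_i^{-6}\big)\le c^2\big(e^{-4(t\wedge1)/t_i}+\kappa_i^{-2}\big).$$
The square roots are summable in both groups, so $\sum_iJ_i\lesssim c$. ∎

*Proof of Theorem 2 for $\rho=1$.* Let $C_2\ge1$ be a large constant.

Suppose first that $z\le C_2$. Then $N\lesssim\log n$. Since $G\gtrsim\log n$, Lemma 9 applies with $p\asymp\log n$ empty intervals $t_i=t_i'=36^{-i}\tau^+$. This argument works for any number of levels. It therefore also covers the capped case $K=\lceil\log n\rceil$, in which $z\le1$.

Now suppose that $z>C_2$. There are three cases.

*No level exceeds $\tau^+$.* Take $\kappa=4\pi$ and $a=c\varepsilon$. This perturbation is hidden by (10), because $R_n(\tau^+)=N/n\asymp\varepsilon^2$.

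*No level is below $\tau^-$.* Take $8\bar k\le\kappa\lesssim\bar k$ and $a=c\varepsilon\bar k$. By (11),
$$I_t(g,u)/R_n(t)\lesssim c^2N\big(e^{-4(1+\log N)}+\bar k^{-6}\big)\lesssim c^2,$$
since $N\le(\tau^-)^{-2}\le\bar k^4$. This perturbation is hidden as well.

*Otherwise.* At most $K-2$ levels lie in $[\tau^-,\tau^+]$. They cut it into $K-1$ open intervals free of levels, some possibly empty, whose values $l_i$ sum to $G$. By Jensen's inequality and (21),
$$\sum_iF(l_i)\ge(K-1)F(z-C)\gtrsim N.$$
Discard the intervals with $l_i<\log6$. For $C_2$ large, they account for less than half of the sum. Divide the upper endpoint of each remaining interval by 36, which reduces $F(l_i)$ by a factor of at most $6^4$. The resulting intervals satisfy the hypotheses of Lemma 9.

In every case $\mathcal T$ hides a density at $\mathrm W_1$ distance $\gtrsim\varepsilon$ from $u$. Lemma 4 completes the proof. ∎
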